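# The Cost of Analytic Cut in Epistemic Logics with Distributed Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed knowledge is the knowledge obtained by pooling the information of a group of agents. Murai, Liu and Sano (2026) proved that analytic cuts suffice in sequent calculi for distributed knowledge based on $\mathbf{K45}$, $\mathbf{KD45}$ and $\mathbf{S5}$. This paper determines how much this restriction lengthens tree-like derivations. If a sequent has a derivation with $n$ sequents, then the worst-case length of its shortest analytic derivation is $2^{\Theta(n)}$ for one agent, $2^{\Theta(n^2)}$ for two agents, and $2^{2^{\Theta(n)}}$ for three or more. For sublanguages that keep the operators of the single agents and of the whole group, the doubly exponential case occurs exactly when two of the groups intersect without being nested. With the global modality it occurs from two agents on. When symbols are counted instead of sequents, we prove a doubly exponential lower bound for a growing number of agents, and the lower bound $2^{\Omega(s^{(k-3)/2})}$ for derivations of size $s$ with a fixed number $k\ge4$ of agents.

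## 1 Introduction

In multi-agent epistemic logic, the formula $D_G\varphi$ says that $\varphi$ is distributed knowledge in the group $G$ [3]. It is evaluated along the intersection of the accessibility relations of the members of $G$. If these relations are transitive and Euclidean, then a step along the relation of $G$ preserves what every subgroup of $G$ knows. The inclusions between groups therefore govern which formulas can be carried through a modal inference.

In a sequent calculus, lemmas are applied by the cut rule. A cut is *analytic* if its cut formula is a subformula of its conclusion. Where cuts cannot be eliminated, analytic cuts often serve the same purposes, such as proof search and interpolation. Takano showed that they suffice for $\mathbf{S5}$, first syntactically [14] and later semantically [15]. Ciabattoni, Lang and Ramanayake [2] gave a general procedure, called cut-restriction, for making cuts analytic.

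Such a transformation has a cost. For classical propositional logic, the cost of cut elimination is singly exponential [1, 13]. For $\mathbf{K}$, $\mathbf{S4}$ and related logics, Hrubeš [6] proved exponential lower bounds on the number of lines in Hilbert-style proofs. These hold with arbitrary lemmas, so they do not measure what is lost by restricting cut.

For distributed knowledge, Murai, Liu and Sano [8] studied the calculi $\mathsf G(\mathbf{K45}_D)$, $\mathsf G(\mathbf{KD45}_D)$ and $\mathsf G(\mathbf{S5}_D)$. They showed that cut elimination fails in all three, and proved semantically that analytic cuts suffice. They give no bounds on the length of derivations, and we know of none in later work. They also leave open a syntactic proof in Takano's style, and suggest that the obstacle is the indexing of $D_G$ by groups.

This paper shows how far their theorem can be made efficient, by any method. Let $\mathrm{cost}(n)$ be the worst-case number of sequents in a shortest analytic derivation, over all sequents that have a derivation with at most $n$ sequents. Derivations are trees, as in [8]. In each of the three calculi, $\mathrm{cost}(n)$ is as follows.

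| | one agent | two agents | three or more agents |
|---|---|---|---|
| without the global modality | $2^{\Theta(n)}$ | $2^{\Theta(n^2)}$ | $2^{2^{\Theta(n)}}$ |
| with the global modality | $2^{\Theta(n)}$ | $2^{2^{\Theta(n)}}$ | $2^{2^{\Theta(n)}}$ |

Theorem 3.4 traces the second exponential in the first row to overlapping groups. In the traditional language, with individual knowledge and a single operator $D$ for the set of all agents, the cost is $2^{\Theta(n^2)}$ for every fixed number of agents above one. This gives a quantitative form to the obstacle suggested in [8].

The short derivations behind the three-agent bound contain only linearly many distinct subformulas, but their cut formulas are exponentially long when written out. We therefore also count symbols. In that measure the cost is still doubly exponential if the number of agents may grow. For a fixed number of agents we obtain a weaker lower bound, and no matching upper bound.

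Several ingredients are known. The upper bounds refine the partial valuations of [8, 15] by a rank, in the manner of Pratt's elimination procedure [11]. Binary counters under a universal modality are a standard source of hardness (cf. [5]), and branching counters give doubly exponential succinctness gaps (see, e.g., [7]). The counting argument is an adversary argument in the spirit of [12]. The three-agent derivations perform a binary search by nested modal queries, a device related to Gottlob's directed acyclic graphs of NP queries [4]. Here the search refutes a counter with $2^n$ values in $O(n)$ inferences, although the calculi have no rule of induction or substitution.

Sections 2 and 3 fix the semantics and the calculi and state the main theorem. Section 4 proves the upper bounds, and Section 5 the lower bounds. Section 6 counts symbols, Section 7 treats the global modality, and Section 8 lists open questions.

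## 2 Preliminaries

Let $\mathsf{Ag}$ be a non-empty finite set of agents. A *group* is a non-empty subset of $\mathsf{Ag}$. Formulas are given by
$$\varphi::=p\mid\bot\mid\neg\varphi\mid\varphi\to\varphi\mid D_G\varphi,$$
where $p$ is a propositional variable and $G$ is a group. We use the usual abbreviations $\top$, $\wedge$, $\vee$, in which each argument occurs once. We write $D_a$ for $D_{\{a\}}$ and $\langle G\rangle\varphi$ for $\neg D_G\neg\varphi$. A formula is *$G$-local* if it has the form $D_H\varphi$ with $H\subseteq G$.

**Definition 2.1.** A *signature* is a set $\mathcal G$ of groups that contains $\mathsf{Ag}$ and all singletons. Two groups *overlap* if they intersect and neither contains the other.

The signature of all groups has overlapping members iff $|\mathsf{Ag}|\ge3$. As in [8], it is convenient to work with pseudo models.

**Definition 2.2.** A *pseudo model* consists of a non-empty set $W$, a valuation, and a relation $R_G\subseteq W\times W$ for each group $G$, such that $H\subseteq G$ implies $R_G\subseteq R_H$. The formula $D_G\varphi$ is true at $w$ iff $\varphi$ is true throughout the set $R_G(w)$ of successors of $w$.

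A pseudo model is one for $\mathbf{K45}_D$ if every $R_G$ is transitive and Euclidean. It is one for $\mathbf{KD45}_D$ if in addition every $R_{\{a\}}$ is serial. It is one for $\mathbf{S5}_D$ if every $R_G$ is an equivalence relation.

**Lemma 2.3.** *In a pseudo model for $\mathbf{K45}_D$, let $wR_Gw'$ and $H\subseteq G$. Then $R_H(w)=R_H(w')$ and $w'R_Hw'$. In particular, $w$ and $w'$ satisfy the same $G$-local formulas.*

*Proof.* We have $wR_Hw'$, and $R_H$ is transitive and Euclidean. ∎

Until Section 7, $\Lambda$ is any one of $\mathbf{K45}_D$, $\mathbf{KD45}_D$ and $\mathbf{S5}_D$.

## 3 Sequent Calculi and the Length of Derivations

A sequent $S=(\Gamma\Rightarrow\Delta)$ consists of two finite multisets of formulas, and $\mathsf{Sub}(S)$ is the set of their subformulas. It is a *$\mathcal G$-sequent* if all groups in it belong to $\mathcal G$. If $\Gamma$ consists of formulas of the form $D_H\varphi$, then $\Gamma^\flat$ results from deleting their outermost operators.

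**Definition 3.1** ([8, Definition 3.1]). The calculus $\mathsf G(\Lambda)$ has the axioms $\varphi\Rightarrow\varphi$ and $\bot\Rightarrow$, weakening and contraction of one formula on either side, and the rules
$$\frac{\varphi,\Gamma\Rightarrow\Delta}{\Gamma\Rightarrow\Delta,\neg\varphi}\qquad
\frac{\Gamma\Rightarrow\Delta,\varphi}{\neg\varphi,\Gamma\Rightarrow\Delta}\qquad
\frac{\varphi,\Gamma\Rightarrow\Delta,\psi}{\Gamma\Rightarrow\Delta,\varphi\to\psi}$$
$$\frac{\Gamma\Rightarrow\Delta,\varphi\qquad\psi,\Pi\Rightarrow\Sigma}{\varphi\to\psi,\Gamma,\Pi\Rightarrow\Delta,\Sigma}\qquad
\frac{\Gamma\Rightarrow\Delta,\varphi\qquad\varphi,\Pi\Rightarrow\Sigma}{\Gamma,\Pi\Rightarrow\Delta,\Sigma}\,(Cut).$$
The modal rules are as follows.

- $\mathsf G(\mathbf{K45}_D)$ has the first rule below, and $\mathsf G(\mathbf{KD45}_D)$ has both:
$$\frac{\Gamma^\flat,\Gamma\Rightarrow\Delta,\chi}{\Gamma\Rightarrow\Delta,D_G\chi}\ \ (\Gamma,\Delta\ G\text{-local}),\qquad
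\frac{\Gamma^\flat,\Gamma\Rightarrow\Delta}{\Gamma\Rightarrow\Delta}\ \ (\Gamma,\Delta\ \{a\}\text{-local}).$$
- $\mathsf G(\mathbf{S5}_D)$ has
$$\frac{\Gamma\Rightarrow\Delta,\chi}{\Gamma\Rightarrow\Delta,D_G\chi}\ \ (\Gamma,\Delta\ G\text{-local}),\qquad
\frac{\varphi,\Gamma\Rightarrow\Delta}{D_G\varphi,\Gamma\Rightarrow\Delta}\,(D\Rightarrow).$$

We call an application of a modal rule other than $(D\Rightarrow)$ a *jump*. The displayed formula $D_G\chi$, where present, is its *principal formula*.

A derivation is a finite tree, and its *length* is its number of nodes. It is *analytic* if each cut formula is a subformula of the conclusion of its cut. Every formula in an analytic derivation of $S$ belongs to $\mathsf{Sub}(S)$.

**Fact 3.2** ([8, Fact 2.5, Proposition 3.2 and Section 4]). *The following are equivalent:*

1. *$\bigwedge\Gamma\to\bigvee\Delta$ is valid in all pseudo models for $\Lambda$;*
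2. *$\Gamma\Rightarrow\Delta$ is derivable in $\mathsf G(\Lambda)$;*
3. *$\Gamma\Rightarrow\Delta$ has an analytic derivation in $\mathsf G(\Lambda)$.*

**Definition 3.3.** $\mathrm{cost}_{\Lambda,\mathcal G}(n)$ is the least $\ell$ such that every $\mathcal G$-sequent with a derivation of length at most $n$ in $\mathsf G(\Lambda)$ has an analytic derivation of length at most $\ell$.

**Theorem 3.4.** *Fix $\mathsf{Ag}$ and a signature $\mathcal G$. Then*
$$\mathrm{cost}_{\Lambda,\mathcal G}(n)=\begin{cases}
2^{\Theta(n)}&\text{if }|\mathsf{Ag}|=1,\\
2^{\Theta(n^2)}&\text{if }|\mathsf{Ag}|\ge2\text{ and no two members of }\mathcal G\text{ overlap},\\
2^{2^{\Theta(n)}}&\text{if two members of }\mathcal G\text{ overlap}.
\end{cases}$$

Our short derivations are assembled from fixed pieces. A *scheme* is a sequent, over some finite set of agents, that is valid in all pseudo models for $\mathbf{K45}_D$. To form an *instance* of it, assign a group $g(e)$ to each agent $e$, replace each group $K$ by $\bigcup_{e\in K}g(e)$, and then substitute formulas for variables.

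**Lemma 3.5.** *For every scheme there is a constant $c$ such that each instance has an analytic derivation of length at most $c$ in $\mathsf G(\Lambda)$.*

*Proof.* By Fact 3.2, fix analytic derivations of the scheme in $\mathsf G(\mathbf{K45}_D)$ and in $\mathsf G(\mathbf{S5}_D)$. The replacement of groups preserves inclusions. Hence instantiation preserves the rules of these two calculi and the analyticity of cuts. Finally, $\mathsf G(\mathbf{KD45}_D)$ extends $\mathsf G(\mathbf{K45}_D)$. ∎

Thus a tree of $O(n)$ instances of finitely many fixed schemes, joined by cuts and $O(n)$ further inferences, gives a derivation of length $O(n)$. Note also that a single jump leads from $\Rightarrow\varphi$ to $\Rightarrow D_G\varphi$.

## 4 Upper Bounds for $\mathsf G(\mathbf{K45}_D)$, $\mathsf G(\mathbf{KD45}_D)$ and $\mathsf G(\mathbf{S5}_D)$

This section bounds the number of jumps that an analytic derivation needs on a branch. Up to Lemma 4.4 we regard sequents as pairs of sets, and $S\subseteq T$ means inclusion on both sides.

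**Definition 4.1.** The *rank* $\mathrm{rk}(S)$ is the least $h$ such that $S$ has an analytic derivation with at most $h$ jumps on each branch. It is $\infty$ if $S$ is not derivable.

By weakening, $S\subseteq T$ implies $\mathrm{rk}(T)\le\mathrm{rk}(S)$.

**Definition 4.2.** A sequent $T=(\Gamma\Rightarrow\Delta)$ is *saturated* if:

- $\Gamma\cap\Delta=\emptyset$, $\Gamma\cup\Delta=\mathsf{Sub}(T)$ and $\bot\notin\Gamma$;
- a formula $\neg\varphi\in\mathsf{Sub}(T)$ is in $\Gamma$ iff $\varphi\in\Delta$;
- a formula $\varphi\to\psi\in\mathsf{Sub}(T)$ is in $\Gamma$ iff $\varphi\in\Delta$ or $\psi\in\Gamma$;
- in the case of $\mathbf{S5}_D$, $D_G\varphi\in\Gamma$ implies $\varphi\in\Gamma$.

A *completion* of $S$ is a saturated $T\supseteq S$ with $\mathsf{Sub}(T)=\mathsf{Sub}(S)$.

Let $\Gamma_G$ and $\Delta_G$ be the sets of $G$-local members of $\Gamma$ and $\Delta$. Each $D_G\chi\in\Delta$ gives a *$G$-reduct* of $T$. It is $\Gamma_G\Rightarrow\Delta_G,\chi$ for $\mathbf{S5}_D$, and $\Gamma_G^\flat,\Gamma_G\Rightarrow\Delta_G,\chi$ for the other two logics. For $\mathbf{KD45}_D$ and a singleton $G$, the sequent $\Gamma_G^\flat,\Gamma_G\Rightarrow\Delta_G$ is also a $G$-reduct.

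The $G$-reducts depend only on $\Gamma_G$ and $\Delta_G$. Each of them has the same subformulas as $\Gamma_G\Rightarrow\Delta_G$.

**Lemma 4.3.** *Let $S$ be derivable and let $m=|\mathsf{Sub}(S)|$.*

1. *$\mathrm{rk}(S)$ is the largest rank of a completion of $S$, or $0$ if there is none.*
2. *If $S$ is saturated, then $\mathrm{rk}(S)$ is one more than the least rank of a reduct of $S$.*
3. *$S$ has an analytic derivation of length $2^{O(m(\mathrm{rk}(S)+1))}$.*

*Proof.* 1. Working upwards from $S$, cut successively on the members of $\mathsf{Sub}(S)$ that do not occur in $S$, with $O(m)$ contractions for each cut. These cuts are analytic. They produce at most $2^m$ leaves $\Gamma\Rightarrow\Delta$, each with $\Gamma\cup\Delta=\mathsf{Sub}(S)$.

A leaf that violates a condition of saturation follows from axioms by at most one rule for $\neg$, $\to$ or $(D\Rightarrow)$, together with $O(m)$ structural inferences. So $S$ follows from its completions by an analytic derivation of length $2^{O(m)}$ without jumps. This gives one inequality. The other holds because completions contain $S$.

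2. The sequent $S$ follows from each reduct by one jump and $O(m)$ structural inferences. Conversely, take an analytic derivation that witnesses $\mathrm{rk}(S)$. No axiom is contained in $S$. If the conclusion of an inference other than a jump is contained in $S$, then by saturation so is one of its premises. For a cut, this uses that the cut formula lies in $\mathsf{Sub}(S)$. Moving upwards, we therefore reach a jump whose conclusion is contained in $S$. Its premise has rank at most $\mathrm{rk}(S)-1$ and is contained in a reduct of $S$.

3. Alternate the two constructions, always choosing a reduct of least rank. No new subformulas appear. The lengths $\ell(h)$ obtained for rank at most $h$ satisfy $\ell(0)\le2^{O(m)}$ and $\ell(h)\le2^{O(m)}(1+\ell(h-1))$. ∎

**Lemma 4.4.** *Let $S$ be a derivable $\mathcal G$-sequent and let $m=|\mathsf{Sub}(S)|$. Then $\mathrm{rk}(S)\le3^m$. If no two members of $\mathcal G$ overlap, then $\mathrm{rk}(S)\le|\mathsf{Ag}|(m+1)$. If $|\mathsf{Ag}|=1$, then $\mathrm{rk}(S)\le1$.*

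*Proof.* Let $h=\mathrm{rk}(S)$ and $S_0=S$. By Lemma 4.3, for $1\le j\le h$ we can choose a completion $T_j$ of $S_{j-1}$ of rank $h-j+1$, and a $G_j$-reduct $S_j$ of $T_j$ of rank $h-j$. All $G_j$ belong to $\mathcal G$. The $T_j$ are distinct pairs of disjoint subsets of $\mathsf{Sub}(S)$, so $h\le3^m$.

Let $j<h$. The $G_j$-local formulas of $T_j$ keep their sides in $T_{j+1}$. No others appear, since $\mathsf{Sub}(T_{j+1})\subseteq\mathsf{Sub}(T_j)$. If $G_{j+1}\subseteq G_j$, then $S_{j+1}$ would therefore be a reduct of $T_j$ of rank $\mathrm{rk}(T_j)-2$, contrary to Lemma 4.3(2). Hence
$$G_{j+1}\not\subseteq G_j.\tag{1}$$
For one agent, this gives $h\le1$.

If no groups overlap, then (1) leaves two cases: $G_j\subsetneq G_{j+1}$, or $G_j\cap G_{j+1}=\emptyset$. Consider the second case. The sequent $T_{j+1}$ is derivable, hence non-empty. A longest formula in it is $G_j$-local, because $\mathsf{Sub}(T_{j+1})=\mathsf{Sub}(S_j)$. This formula is then not $G_{j+1}$-local, and it is not a proper subformula of any formula of $T_{j+1}$. So it does not belong to $\mathsf{Sub}(S_{j+1})$, and $\mathsf{Sub}(S_{j+1})\subsetneq\mathsf{Sub}(S_j)$.

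The second case thus occurs at most $m$ times. It splits $G_1,\dots,G_h$ into at most $m+1$ strictly increasing runs, each with at most $|\mathsf{Ag}|$ members. ∎

A sequent with a short derivation may have many subformulas. The following standard abstraction (cf. [10]) removes those that the derivation does not use.

**Lemma 4.5.** *If a $\mathcal G$-sequent $S$ has a derivation of length $n$, then $S$ results by substitution from a derivable $\mathcal G$-sequent $S^*$ with at most $3n$ subformulas and at most $2n$ formula occurrences.*

*Proof.* Let $F$ be the set of formulas that are members of sequents of the derivation. Each node has at most one member that is absent from its premises, so $|F|\le n$.

If $\varphi$ is a variable or $\varphi\notin F$, let $\varphi^*$ be a fresh variable $q_\varphi$. Otherwise let $*$ commute with the main connective of $\varphi$. Every formula whose main connective matters to an axiom or inference belongs to $F$. Hence applying $*$ throughout gives a derivation of a sequent $S^*$, and the substitution $q_\varphi\mapsto\varphi$ turns $S^*$ into $S$.

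Each subformula of $S^*$ is $\psi^*$ for a member $\psi$ of $F$, or for an immediate subformula $\psi$ of such a member. There are at most $3n$ of these. The bound $2n$ on occurrences follows by induction on the derivation. ∎

**Proposition 4.6.** *The upper bounds of Theorem 3.4 hold. The constant in the doubly exponential bound does not depend on $\mathsf{Ag}$.*

*Proof.* Apply Lemmas 4.3(3) and 4.4 to $S^*$, with $m\le3n$. Restore repeated formulas by at most $2n$ weakenings, and substitute back. Substitution preserves length and analyticity. ∎

## 5 Lower Bounds

Call a derivation of $S$ *weakly analytic* if every formula in the conclusion of a jump belongs to $\mathsf{Sub}(S)$. Analytic derivations have this property. So do derivations that cut on arbitrary Boolean combinations of subformulas of $S$. All our lower bounds hold for weakly analytic derivations.

The argument uses truth assignments that ignore the modal operators, except at one formula.

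**Definition 5.1.** Let $\delta$ be a formula of the form $D_G\chi$. An *assignment with defect $\delta$* is a map $v$ from formulas to $\{0,1\}$ that respects $\bot,\neg,\to$ and satisfies
$$v(\delta)=0,\qquad v(D_H\varphi)=v(\varphi)\ \text{ whenever }D_H\varphi\ne\delta.$$
It *falsifies* $\Gamma\Rightarrow\Delta$ if it makes all of $\Gamma$ true and all of $\Delta$ false.

Such an assignment is determined by $\delta$ and its values on the variables. It always satisfies $v(D_H\varphi)\le v(\varphi)$.

**Definition 5.2.** Let $B$ be a non-empty finite set. A *ladder* for $S$ of height $N$ over $B$ is a family of assignments $v^j_{t,u}$, for $1\le j\le N$ and $t,u\in B$, with the following properties. In (L2) and (L3), $D_G\chi$ is the defect of $v^j_{t,u}$.

- **(L1)** Every $v^1_{t,u}$ falsifies $S$.
- **(L2)** If $j<N$, then every $v^{j+1}_{u,u'}$ makes $\chi$ false and agrees with $v^j_{t,u}$ on the $G$-local members of $\mathsf{Sub}(S)$.
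- **(L3)** Let $u\ne u'$. If a sequent consists of $G$-local members of $\mathsf{Sub}(S)$, has $D_G\chi$ on the right, and is falsified by both $v^j_{t,u}$ and $v^j_{t,u'}$, then it is not derivable.

Here $u$ is the choice made at stage $j$, and $t$ is the previous choice. Condition (L3) holds trivially if $v^j_{t,u'}$ makes the defect of $v^j_{t,u}$ true.

**Lemma 5.3.** *If $S$ has a ladder of height $N$ over $B$, then every weakly analytic derivation of $S$ contains at least $|B|^N$ jumps and has a branch with at least $N$ jumps.*

*Proof.* Fix $u_0\in B$. For each $(u_1,\dots,u_N)\in B^N$ we define a walk upwards from the root, in stages $1,\dots,N$. During stage $j$, the current sequent is falsified by $v=v^j_{u_{j-1},u_j}$. By (L1) this holds at the root. A falsified sequent is not an axiom, so it is the conclusion of an inference. There are three cases.

- The inference is not a jump. Then $v$ falsifies a premise, and we move to the leftmost such premise. For $(D\Rightarrow)$ we use $v(D_H\varphi)\le v(\varphi)$.
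- It is a jump that does not have the defect of $v$ as its principal formula. Then $v$ makes $\Gamma^\flat$ true, and $v(\chi)=v(D_G\chi)=0$ for the principal formula, if there is one. So $v$ falsifies the premise, and we move there.
- It is a jump whose principal formula is the defect of $v$. Then stage $j$ ends. If $j=N$, the walk stops. Otherwise $v^{j+1}_{u_j,u_{j+1}}$ falsifies the premise, by (L2) and weak analyticity, and stage $j+1$ begins there.

Since the derivation is finite, every walk stops at a jump, and it has then met at least $N$ jumps.

Suppose that the walks of two different sequences stop at the same jump. As the derivation is a tree, they follow the same path. Let $j$ be the first position where the sequences differ. Both walks begin stage $j$ at the same node. Consider the first jump at which one of them ends stage $j$. Its conclusion is derivable and is falsified by both assignments of stage $j$. Its principal formula is the defect of one of them. This contradicts (L3). ∎

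### 5.1 One Agent and Non-overlapping Groups

For an agent $e$, let
$$\xi_e:=\bigwedge_{i=1}^n(D_ep_{e,i}\vee D_e\neg p_{e,i}),$$
where the conjunction is built from $\top$ by adding one conjunct at a time. With $\kappa=D_ep\vee D_e\neg p$, the sequents $\Rightarrow\top\to D_e\top$ and
$$\alpha\to D_e\alpha\ \Rightarrow\ \alpha\wedge\kappa\to D_e(\alpha\wedge\kappa)$$
are schemes by Lemma 2.3. Hence
$$\Rightarrow\xi_e\to D_e\xi_e\quad\text{has a derivation of length }O(n).\tag{2}$$

**Proposition 5.4.** *The sequent $\Rightarrow\xi_a\to D_a\xi_a$ has a derivation of length $O(n)$, and its weakly analytic derivations have length at least $2^n$.*

*Proof.* The first claim is (2). Let $B=\{0,1\}^n$ and $N=1$. Let $v^1_{t,u}$ have defect $D_a\xi_a$ and give the values $u$ to $p_{a,1},\dots,p_{a,n}$. It makes $\xi_a$ true, so (L1) holds. Condition (L2) is vacuous.

For (L3), take a model with two states, carrying the valuations of $v^1_{t,u}$ and $v^1_{t,u'}$, in which all relations are universal. It is a pseudo model for all three logics. If the two assignments agree on $D_ap_{a,i}$ or on $D_a\neg p_{a,i}$, then the model gives that formula the same value. The only other $\{a\}$-local subformula is $D_a\xi_a$. It is false in the model, since $u\ne u'$ makes $\xi_a$ false. So the model refutes every sequent as in (L3). Apply Lemma 5.3. ∎

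With two agents, the formula in (2) can be derived once and used at $n$ different modal depths. An analytic derivation pays a factor $2^n$ at each depth.

**Proposition 5.5.** *Let $|\mathsf{Ag}|\ge2$. For each $n\ge1$ there is a sequent, containing only singleton groups and $\mathsf{Ag}$, that has a derivation of length $O(n)$ and whose weakly analytic derivations have length at least $2^{n^2}$.*

*Proof.* Fix agents $a\ne b$ and write $U$ for $D_{\mathsf{Ag}}$. Put $e_j=a$ for odd $j$ and $e_j=b$ for even $j$. With new variables $r_1,\dots,r_n$, define $\varphi_{n+1}:=\top$ and, for $j=n,\dots,1$,
$$\delta_j:=D_{e_j}U(r_j\to\xi_{e_j}\wedge\varphi_{j+1}),\qquad\varphi_j:=\xi_{e_j}\to\delta_j.$$
The sequent is $\Rightarrow U\varphi_1$.

*The short derivation.* Let
$$\lambda:=(\xi_a\to D_a\xi_a)\wedge(\xi_b\to D_b\xi_b),\qquad\lambda_{n+1}:=\lambda,\qquad\lambda_j:=D_{e_j}U\lambda_{j+1}.$$
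From (2) and $2n+1$ jumps we obtain $\Rightarrow U\lambda_1$ in length $O(n)$.

Next, let $\mu_j:=U(\lambda_j\to\lambda\wedge\varphi_j)$. We claim that
$$UD_{e_j}\mu_{j+1}\Rightarrow\mu_j\tag{3}$$
is valid for $\mathbf{K45}_D$, even when $\xi_a,\xi_b,\lambda_{j+1},\varphi_{j+1}$ are treated as variables. Write $e=e_j$. Let $w$ be an $R_{\mathsf{Ag}}$-successor of a state satisfying the antecedent, and suppose $w\models\lambda_j$. Then $w\models D_eU(\lambda\wedge\varphi_{j+1})$. By Lemma 2.3 all relations are reflexive at $w$, so $w\models\lambda$. If $w\models\xi_e$, then $\lambda$ gives $w\models D_e\xi_e$. Since $R_{\mathsf{Ag}}\subseteq R_{\{e\}}$ and $R_{\{e\}}$ is transitive, we get $w\models D_eU\xi_e$, and hence $w\models\delta_j$. Thus $w\models\varphi_j$, which proves the claim.

So each sequent (3) is an instance of one of two schemes. We start from the trivial $\Rightarrow\mu_{n+1}$, and pass from $\Rightarrow\mu_{j+1}$ to $\Rightarrow\mu_j$ by two jumps and a cut with (3). Two cuts with the instance $U\lambda_1,\mu_1\Rightarrow U\varphi_1$ finish a derivation of length $O(n)$.

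*The ladder.* Let $B=\{0,1\}^n$ and $N=n$. The assignment $v^j_{t,u}$ has defect $\delta_j$. It gives the values $u$ to the variables of $\xi_{e_j}$ and the values $t$ to those of $\xi_{e_{j+1}}$. It makes $r_i$ true iff $i\le j$.

This assignment makes $\xi_a$ and $\xi_b$ true. It makes $\delta_i$ true for $i>j$, because $r_i$ is false. By downward induction from $j$, it makes $\delta_i$ and $\varphi_i$ false for $i\le j$. This gives (L1).

The $\{e_j\}$-local subformulas are the $D_{e_j}p_{e_j,i}$, the $D_{e_j}\neg p_{e_j,i}$, and the $\delta_i$ with $i\equiv j\pmod2$. The assignments $v^j_{t,u}$ and $v^{j+1}_{u,u'}$ agree on all of them. The latter makes $r_j$ true and $\varphi_{j+1}$ false. This gives (L2).

For (L3), use the two-state universal model carrying the valuations of $v^j_{t,u}$ and $v^j_{t,u'}$. As in Proposition 5.4, it respects their common values on $D_{e_j}p_{e_j,i}$ and $D_{e_j}\neg p_{e_j,i}$, and it makes $\xi_{e_j}$ false. For $i\equiv j\pmod2$, the model therefore makes $\delta_i$ true iff $r_i$ is false, that is, iff $i>j$. This agrees with both assignments, so the model refutes every sequent as in (L3).

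Lemma 5.3 gives the bound $(2^n)^n$. ∎

### 5.2 Overlapping Groups

Let $G$ and $H$ overlap. Choose $a\in G\cap H$, $b\in G\setminus H$ and $c\in H\setminus G$. Write $\Box$ for $D_a$ and $\Diamond$ for $\langle\{a\}\rangle$.

We read $x_i:=D_bp_i$ and $y_i:=D_cq_i$, for $1\le i\le n$, as the bits of two numbers $x$ and $y$, with bit $n$ the most significant. Put $\mathit{lt}_0:=\mathit{gt}_0:=\bot$ and
$$\mathit{lt}_i:=(\neg x_i\wedge y_i)\vee((x_i\to y_i)\wedge\mathit{lt}_{i-1}),$$
$$\mathit{gt}_i:=(\neg y_i\wedge x_i)\vee((y_i\to x_i)\wedge\mathit{gt}_{i-1}).$$
Thus $\mathit{lt}_n$ expresses $x<y$, and $\mathit{gt}_n$ expresses $x>y$. With $r^1:=r$ and $r^0:=\neg r$ for a new variable $r$, define
$$\theta:=\bigvee_{u\in\{0,1\}}\langle G\rangle(\mathit{lt}_n\wedge r^u)\ \wedge\bigvee_{u\in\{0,1\}}\langle H\rangle(\mathit{gt}_n\wedge r^u),\qquad E_n:=(\Box\theta\Rightarrow\Box\bot).$$

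A step along $R_G$ preserves $x$, and a step along $R_H$ preserves $y$. So $\Box\theta$ says that each of the two numbers can always be exceeded by the other. This is impossible at a state carrying the largest number that occurs. The next derivation determines that number one bit at a time.

**Proposition 5.6.** *$E_n$ has a derivation of length $O(n)$ in which only $O(n)$ distinct subformulas occur.*

*Proof.* Define
$$\begin{aligned}I(\alpha,\beta,\varphi,\psi):={}&\Diamond(\alpha\vee\beta)\\&\wedge\ \Box\bigl(\alpha\to D_G\alpha\wedge\langle G\rangle(\beta\wedge\varphi)\bigr)\\&\wedge\ \Box\bigl(\beta\to D_H\beta\wedge\langle H\rangle(\alpha\wedge\psi)\bigr).\end{aligned}$$
Put $\alpha_n:=\beta_n:=\top$ and, for $i=n,\dots,1$,
$$\nu_i:=\Diamond((\alpha_i\wedge x_i)\vee(\beta_i\wedge y_i)),$$
$$\alpha_{i-1}:=\alpha_i\wedge(\nu_i\to x_i),\qquad\beta_{i-1}:=\beta_i\wedge(\nu_i\to y_i).$$
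Informally, $\nu_i$ is bit $i$ of the largest number, and $\alpha_i$ and $\beta_i$ say that $x$ and $y$, respectively, agree with that number above bit $i$.

Let $I_i:=I(\alpha_i,\beta_i,\mathit{lt}_i,\mathit{gt}_i)$. The sequents
$$\Box\theta\Rightarrow\Box\bot,I_n\qquad\text{and}\qquad I_0\Rightarrow$$
are instances of schemes, the first because $\alpha_n=\beta_n=\top$ and the second because $\mathit{lt}_0=\mathit{gt}_0=\bot$. We show that $I_i\Rightarrow I_{i-1}$ is valid for $\mathbf{K45}_D$ when $\alpha_i,\beta_i,\mathit{lt}_{i-1},\mathit{gt}_{i-1}$ are treated as variables.

Let $w\models I_i$ and $C=R_{\{a\}}(w)$. By Lemma 2.3, the set $C$ is closed under $R_G$ and $R_H$, and $\nu_i$ has the same value throughout $C$ as at $w$. Moreover, $x_i$ is preserved along $R_G$, and $y_i$ along $R_H$. By symmetry it suffices to check the first two conjuncts of $I_{i-1}$.

- Suppose $\nu_i$ is false. On $C$, the formulas $\alpha_{i-1}$ and $\beta_{i-1}$ are then equivalent to $\alpha_i$ and $\beta_i$, so the first conjunct holds. Let $w'\in C$ satisfy $\alpha_i$. Then $w'\models D_G\alpha_{i-1}$, and some $w''\in R_G(w')$ satisfies $\beta_i\wedge\mathit{lt}_i$. Since $\nu_i$ is false, $y_i$ fails at $w''$. Hence $\mathit{lt}_i$ yields $\mathit{lt}_{i-1}$ there, and $w''\models\beta_{i-1}\wedge\mathit{lt}_{i-1}$.
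- Suppose $\nu_i$ is true. On $C$, the formulas $\alpha_{i-1}$ and $\beta_{i-1}$ are then equivalent to $\alpha_i\wedge x_i$ and $\beta_i\wedge y_i$, so the first conjunct follows from $\nu_i$. Let $w'\in C$ satisfy $\alpha_i\wedge x_i$. Then all its $R_G$-successors do too, and one of them, $w''$, satisfies $\beta_i\wedge\mathit{lt}_i$. Since $x_i$ holds at $w''$, the formula $\mathit{lt}_i$ yields both $y_i$ and $\mathit{lt}_{i-1}$. Hence $w''\models\beta_{i-1}\wedge\mathit{lt}_{i-1}$.

All the sequents $I_i\Rightarrow I_{i-1}$ are therefore instances of a single scheme, and $n+1$ cuts give $E_n$. By Lemma 3.5, every formula in the resulting derivation is a subformula of $E_n$ or of some $I_i$. There are $O(n)$ such subformulas. ∎

**Proposition 5.7.** *Every weakly analytic derivation of $E_n$ has length at least $2^{2^n-1}$ and has a branch with at least $2^n-1$ jumps.*

*Proof.* Let $B=\{0,1\}$ and $N=2^n-1$. Write
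$$\delta^u_G:=D_G\neg(\mathit{lt}_n\wedge r^u),\qquad\delta^u_H:=D_H\neg(\mathit{gt}_n\wedge r^u).$$
The assignment $v^j_{t,u}$ gives $r$ the value $t$. Its defect, and the numbers that it encodes through the $p_i$ and $q_i$, are given in the table.

| | $x$ | $y$ | defect | false among $\delta^0_G,\delta^1_G,\delta^0_H,\delta^1_H$ |
|---|---|---|---|---|
| $j$ odd | $j$ | $j-1$ | $\delta^u_G$ | exactly $\delta^u_G$ and $\delta^t_H$ |
| $j$ even | $j-1$ | $j$ | $\delta^u_H$ | exactly $\delta^u_H$ and $\delta^t_G$ |

The last column follows from Definition 5.1. It shows that every $v^j_{t,u}$ makes $\Box\theta$ true. Each also makes $\Box\bot$ false, so (L1) holds. The last column also shows that $v^j_{t,u'}$ makes the defect of $v^j_{t,u}$ true when $u\ne u'$, so (L3) holds.

For (L2), let $j<N$ be odd. The even case is symmetric. Since $c\notin G$, the $G$-local subformulas of $E_n$ are
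$$\Box\theta,\quad\Box\bot,\quad x_1,\dots,x_n,\quad\delta_G^0,\quad\delta_G^1.$$
Both $v^j_{t,u}$ and $v^{j+1}_{u,u'}$ encode $x=j$, and both make $\delta^u_G$ false and $\delta^{1-u}_G$ true. So they agree on all these formulas. Finally, $v^{j+1}_{u,u'}$ makes $\mathit{lt}_n\wedge r^u$ true. Apply Lemma 5.3. ∎

*Proof of Theorem 3.4.* The upper bounds are Proposition 4.6. Since the cost is monotone in $n$, the three lower bounds follow from Proposition 5.4, Proposition 5.5, and Propositions 5.6 and 5.7, respectively. ∎

**Remark 5.8.** Sharing subderivations does not shorten branches. So even if analytic derivations may be directed acyclic graphs, $E_n$ requires at least $2^n-1$ nodes, against a tree of $O(n)$ nodes with unrestricted cut.

## 6 Counting Symbols

The *size* of a formula or derivation is its number of symbol occurrences, where $D_G$ counts as $|G|+1$ symbols. The formulas $\alpha_0$ and $\beta_0$ of Proposition 5.6 have exponential size. This section obtains derivations of polynomial size by giving each digit of a counter to an agent of its own.

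**Theorem 6.1.** *For all $d\ge1$ and $M\ge2$ there is a sequent with $d+3$ agents that has a derivation of size $O(d^4M^2)$ in $\mathsf G(\Lambda)$, and whose weakly analytic derivations have length at least $2^{M^d-1}$. The implied constant is absolute.*

*Proof.* The agents are $a,b,c,e_1,\dots,e_d$, and $\Box$ is $D_a$. For $1\le i\le d$ and $1\le\ell<M$, put
$$G_i:=\{a,e_{i+1},\dots,e_d\},\qquad z_{i,\ell}:=D_{e_i}p_{i,\ell}.$$
We read $z_{i,\ell}$ as "digit $i$ is at least $\ell$", with digit $1$ the least significant. With distinct new variables $r_{i,\ell,f,u}$, define
$$\eta_{i,\ell}:=\bigvee_{f\in\{b,c\},\ u\in\{0,1\}}\langle G_i\cup\{f\}\rangle(z_{i,\ell}\wedge r_{i,\ell,f,u}),$$
$$\varepsilon_{i,0}:=\bot,\qquad\varepsilon_{i,\ell}:=\neg z_{i,\ell}\wedge(\eta_{i,\ell}\vee\varepsilon_{i,\ell-1}),$$
$$\rho_{d+1}:=\bot,\qquad\rho_i:=\varepsilon_{i,M-1}\vee\rho_{i+1}.$$
Informally, $\rho_1$ says that some digit can be raised while the higher digits are kept. The sequent is $\Box\rho_1\Rightarrow\Box\bot$. It has size $O(d^2M)$.

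*The short derivation.* Let $\varepsilon^\circ_{i,\ell}$ and $\rho^\circ_i$ be defined in the same way, with $\langle G_i\rangle z_{i,\ell}$ in place of $\eta_{i,\ell}$. Since $\eta_{i,\ell}$ implies $\langle G_i\rangle z_{i,\ell}$, the sequents
$$\varepsilon_{i,\ell-1}\to\varepsilon^\circ_{i,\ell-1}\ \Rightarrow\ \varepsilon_{i,\ell}\to\varepsilon^\circ_{i,\ell}$$
are instances of one scheme. Together with the monotonicity of $\vee$, they give $\Rightarrow\rho_1\to\rho_1^\circ$, and then $\Box\rho_1\Rightarrow\Box\rho_1^\circ$, in length $O(dM)$.

Fix $i$, and let
$$J(\rho):=(\rho\to D_{G_i}\rho)\wedge(\neg\rho\to D_{G_i}\neg\rho).$$
For $K\subseteq G_i$, the following are instances of four fixed schemes:
$$\Rightarrow J(D_K\alpha),\qquad\Rightarrow J(\bot),\qquad J(\alpha)\Rightarrow J(\neg\alpha),\qquad J(\alpha),J(\beta)\Rightarrow J(\alpha\to\beta).$$
The formula $\rho:=\rho^\circ_{i+1}$ is a Boolean combination of $O(dM)$ occurrences of $G_i$-local formulas. These schemes and one jump therefore give $\Rightarrow\Box J(\rho)$ in length $O(dM)$.

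For any $z$ and $\varepsilon$, the sequent
$$\Box J(\rho)\wedge\Box\bigl((\neg z\wedge(\langle G_i\rangle z\vee\varepsilon))\vee\rho\bigr)\ \Rightarrow\ \Box J(\rho)\wedge\Box(\varepsilon\vee\rho)\tag{4}$$
is also an instance of a fixed scheme. Indeed, suppose the antecedent holds at $w$, and some $w'\in R_{\{a\}}(w)$ refutes both $\varepsilon$ and $\rho$. Then $w'$ has an $R_{G_i}$-successor $w''$ satisfying $z$. By $J(\rho)$, the state $w''$ refutes $\rho$. As $w''\in R_{\{a\}}(w)$, this contradicts the second conjunct of the antecedent.

Applying (4) for $\ell=M-1,\dots,1$ leads from $\Box\rho_i^\circ$ to $\Box(\bot\vee\rho^\circ_{i+1})$. Hence $\Box\rho^\circ_i\Rightarrow\Box\rho^\circ_{i+1}$ has a derivation of length $O(dM)$. Cutting these together for $i=1,\dots,d$ derives $\Box\rho_1\Rightarrow\Box\bot$ in length $O(d^2M)$. Every sequent in this derivation has boundedly many formulas, each of size $O(d^2M)$. The total size is $O(d^4M^2)$.

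*The ladder.* Let $B=\{0,1\}$ and $N=M^d-1$. For $1\le j\le N$, let $n_1,\dots,n_d$ be the digits of $j-1$ in base $M$. Let $i$ be least with $n_i<M-1$, and let $\ell=n_i+1$. Let $f=b$ for odd $j$ and $f=c$ for even $j$. Put
$$r^j_u:=r_{i,\ell,f,u},\qquad\delta^j_u:=D_{G_i\cup\{f\}}\neg(z_{i,\ell}\wedge r^j_u).$$
The assignment $v^j_{t,u}$ has defect $\delta^j_u$, and it makes $p_{i',\ell'}$ true iff $\ell'\le n_{i'}$. Among the $r$-variables it makes only $r^{j-1}_t$ true, and none if $j=1$.

This assignment makes $\eta_{i,\ell}$ true and all $z_{i,\ell'}$ with $\ell'\ge\ell$ false. Hence it makes $\varepsilon_{i,M-1}$ and $\Box\rho_1$ true, which gives (L1). For $u'\ne u$, the assignment $v^j_{t,u'}$ makes $r^j_u$ false and so makes $\delta^j_u$ true. This gives (L3).

For (L2), compare $v^j_{t,u}$ with $v^{j+1}_{u,u'}$. Digit $i$ of $j$ equals $\ell$, so the latter assignment makes $z_{i,\ell}\wedge r^j_u$ true. The $(G_i\cup\{f\})$-local subformulas are of three kinds.

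- The formulas $\Box\rho_1$ and $\Box\bot$ have the same values under all assignments of the ladder.
- The formulas $z_{i',\ell'}$ with $i'>i$ keep their values, since $j-1$ and $j$ have the same digits above $i$.
- The remaining ones have a group $G_{i'}\cup\{f\}$ with $i'\ge i$. Under both assignments, $\delta^j_u$ is the only false formula of this kind. This is because the variable $r^{j-1}_t$ and the defect $\delta^{j+1}_{u'}$ belong to the other of the two agents $b,c$.

Lemma 5.3 completes the proof. ∎

**Corollary 6.2.** *Consider the worst-case size of a smallest analytic derivation of a sequent that has a derivation of size at most $s$.*

1. *If the number of agents is unrestricted, it is at least $2^{2^{\Omega(s^{1/4})}}$ and at most $2^{2^{O(s)}}$.*
2. *For a fixed number $k\ge4$ of agents, it is at least $2^{\Omega(s^{(k-3)/2})}$.*

*Proof.* For the lower bound in 1, take $M=2$. For 2, take $d=k-3$ and let $M$ grow. For the upper bound, apply Lemmas 4.3 and 4.4 with $m\le s$. Each sequent of the resulting derivation has $O(s)$ formulas of size at most $s$. ∎

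## 7 Calculi with the Global Modality

In [8, Section 6] the language is extended by the global modality $\mathsf A$, which plays the role of $D_\emptyset$. The formula $\mathsf A\varphi$ is true iff $\varphi$ is true at every state. Each of the three calculi is extended by the rules
$$\frac{\mathsf A\Gamma\Rightarrow\mathsf A\Delta,\chi}{\mathsf A\Gamma\Rightarrow\mathsf A\Delta,\mathsf A\chi}\,(\Rightarrow\mathsf A),\qquad\frac{\varphi,\Gamma\Rightarrow\Delta}{\mathsf A\varphi,\Gamma\Rightarrow\Delta}\,(\mathsf A\Rightarrow),$$
and formulas $\mathsf A\varphi$ may pass unchanged through the other jumps, on either side. It is shown there that Fact 3.2 holds for the resulting calculi $\mathsf G(\mathbf{K45}_{D\mathsf A})$, $\mathsf G(\mathbf{KD45}_{D\mathsf A})$ and $\mathsf G(\mathbf{S5}_{D\mathsf A})$. We define their cost as before, allowing $\mathsf A$ in $\mathcal G$-sequents.

**Theorem 7.1.** *Let $\Lambda\in\{\mathbf{K45}_{D\mathsf A},\mathbf{KD45}_{D\mathsf A},\mathbf{S5}_{D\mathsf A}\}$, and let $\mathcal G$ be any signature. Then $\mathrm{cost}_{\Lambda,\mathcal G}(n)$ is $2^{\Theta(n)}$ if $|\mathsf{Ag}|=1$, and $2^{2^{\Theta(n)}}$ if $|\mathsf{Ag}|\ge2$.*

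*Proof.* Treat $\mathsf A$ as $D_\emptyset$, so that $\mathsf A\varphi$ is $G$-local for every $G$, and omit such formulas when forming $\Gamma^\flat$. Count $(\Rightarrow\mathsf A)$ as a jump, and treat $(\mathsf A\Rightarrow)$ like $(D\Rightarrow)$. In Definition 4.2, require also that $\mathsf A\varphi\in\Gamma$ implies $\varphi\in\Gamma$, and add the $\emptyset$-reducts $\Gamma_\emptyset\Rightarrow\Delta_\emptyset,\chi$ for $\mathsf A\chi\in\Delta$.

With these conventions, the proofs of Lemmas 3.5, 4.3, 4.5 and 5.3 are unchanged. So are the proofs of the bound $3^m$ and of (1) in Lemma 4.4. For one agent the only indices are $\emptyset\subsetneq\{a\}$, so (1) bounds the rank by $2$. This gives both upper bounds.

For one agent, the lower bound is Proposition 5.4. For two agents $b\ne c$, define $E_n$ with $\Box:=\mathsf A$, $G:=\{b\}$ and $H:=\{c\}$. The proof of Proposition 5.6 applies with $C=W$. The $G$-local and $H$-local subformulas are the same as in the proof of Proposition 5.7, so the same ladder applies. ∎

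## 8 Conclusion

By Theorem 3.4, any procedure that makes cuts analytic in these calculi, including one in Takano's style, must increase length doubly exponentially in the worst case once three agents are present. Three questions remain.

First, for a fixed number $k\ge3$ of agents we have not determined the cost in symbols. Corollary 6.2 excludes a bound $2^{O(s^c)}$ with $c$ independent of $k$. It does not exclude a bound $2^{s^{O(k)}}$.

Second, Proposition 5.5 uses $D_{\mathsf{Ag}}$ to reach reflexive states. We do not know whether its quadratic exponent persists for $\mathbf{K45}$ and $\mathbf{KD45}$ with individual operators alone.

Third, the upper bounds come from proof search and rely on the semantic theorem of [8]. It remains open whether stepwise reductions such as those of [2] can be extended to these calculi and attain the same bounds.
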